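# Accelerating Stochastic Gradient Descent with Aligned Directions: A Sharp Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD finds an $\epsilon$-stationary point of a smooth non-convex function with $O(\epsilon^{-4})$ stochastic gradients. Deng, Song and Yang describe accelerated variants of SGD through an additional direction $v$, whose quality is its expected squared cosine $u$ with the true gradient. Their bounds improve on SGD by a constant factor. We determine how much such a direction can help an arbitrary algorithm. For every $u>1/2$, the optimal complexity is $\widetilde\Theta(\epsilon^{-2})$, the same exponent as without noise. For every $u<1/2$, it is $\widetilde\Theta(\epsilon^{-4})$, so SGD, which ignores $v$, remains optimal up to logarithms. At $u=1/2$ we prove a lower bound of $\widetilde\Omega(\epsilon^{-9/4})$. The noiseless exponent is therefore attainable if and only if $u>1/2$. The lower bounds hold for all randomized algorithms, on finite sums with bounded component gradients.

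## 1 Introduction

**Stochastic Gradient Descent.** Let $f$ be $L$-smooth with initial gap $\Delta$, and let its stochastic gradients have norm at most $\sigma$. Two quantities govern the cost of reaching $\mathbb E\|\nabla f(x)\|^2\le\epsilon^2$:
$$
\mathsf D:=\frac{\Delta L}{\epsilon^2},\qquad \mathsf S:=\frac{\sigma^2}{\epsilon^2}.
$$
The first counts descent steps with exact gradients. The second counts the samples needed to estimate one gradient. SGD pays their product [GL13], and under bounded variance the product is unavoidable [ACD+23].

**Accelerating Directions.** Deng, Song and Yang [DSY24] write an accelerated update as a stochastic gradient plus a multiple of an additional vector $v_t$. Their central assumption is
$$
\mathbb E\Big[\frac{\langle\nabla f(x_t),v_t\rangle^2}{\|v_t\|^2}\Big]\ge u\,\mathbb E\|\nabla f(x_t)\|^2, \tag{1}
$$
where $u$ is their parameter $u_a$. Condition (1) is unchanged when $v_t$ is negated. It describes the line of the gradient and does not say which way is downhill. Their Reject Accelerating method decides this by comparing $v_t$ with the current stochastic gradient. Even at $u=1$, the rate they state is at most three times better than that of SGD.

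**A Sharp Threshold.** This leaves the basic question about (1) open:

<center><i>How well aligned must a direction be before it can accelerate SGD, and how large is the gain?</i></center>

We require (1) at each query point and allow the algorithm to use the directions in any way. The answer is as follows.

| Alignment | Optimal number of queries | Optimal $\mathbb E\lVert\nabla f\rVert^2$ after $T$ queries |
|---|---|---|
| $u<1/2$ | $\widetilde\Theta(\mathsf D\cdot\mathsf S)$ | $\widetilde\Theta(T^{-1/2})$ |
| $u=1/2$ | $\widetilde\Omega(\mathsf D\cdot\mathsf S^{1/8})$ | $\widetilde\Omega(T^{-8/9})$ |
| $u>1/2$ | $\widetilde\Theta(\mathsf D+\mathsf S)$ | $\widetilde\Theta(T^{-1})$ |

Raising $u$ from $0.01$ to $0.49$ gains at most logarithmic factors. Raising it from $0.49$ to $0.51$ turns the product into a sum.

**Why One Half.** If every estimated line is within less than $45^\circ$ of the gradient, then orienting one line orients the next. The orientation can be lost only where the gradient is small. We can therefore build an entire trajectory after one orientation test, and then use stochastic gradients to search it for a place where the orientation was lost.

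For the converse, we construct exponentially many functions whose stationary points lie at different leaves of a binary tree. Away from those leaves, the gradients of all these functions at a given point lie close to one known plane. A random line in that plane has $u$ close to $1/2$ and reveals nothing about the leaf.

## 2 Related Work

**Stochastic Optimization.** Ghadimi and Lan [GL13] proved the $O(\epsilon^{-4})$ bound for SGD, and Drori and Shamir [DS20] showed that it is tight for SGD. Arjevani et al. [ACD+23] proved it for all algorithms under bounded variance, building on [CDHS20]. Their construction hides the next gradient direction, which is the information that (1) supplies. Foster et al. [FSS+19] showed that descent and estimation costs add for convex objectives. We obtain additivity without convexity.

**Optimization with Hints.** The closest model is that of [DSY24]. We use its definitions but none of its theorems. Surrogate directions and subspaces have also been used in zeroth-order optimization [MMT+19, RQM26], where the guarantees vary continuously with the alignment. In online linear optimization, hints with a positive signed correlation give logarithmic regret [DFHJ17, BCKP20]. We know of no earlier threshold for unsigned alignment.

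**Origins of the Techniques.** Orienting a tangent by its predecessor is standard in numerical continuation [AG90]. Bisection for stationary points in one dimension appears in [CBS23]. Hiding a descent path goes back to [Ald83] and underlies the fixed-dimensional lower bounds of [BM20, OPW27]. Our coupling of consecutive levels is in the spirit of [CDHS20], and our square-root stretching comes from Bourgain's embedding of binary trees [Bou86]. The main new ingredient is a lifting by one variable that makes the gradients of a whole family nearly coplanar.

## 3 Problem Definition

We use the finite-sum setting of [DSY24]:
$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d.
$$

**Definition 3.1 (Objective).** The components are differentiable, and for all $x,y,i$,
$$
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad \|\nabla f_i(x)\|\le\sigma,\qquad f(x_0)-\inf f\le\Delta.
$$

**Definition 3.2 ($u$-aligned oracle).** Let $u\in(0,1]$. A query at $x$ returns $\nabla f_i(x)$ for a fresh, uniform, undisclosed index $i$. It also returns a unit vector $v$ such that, conditionally on the past,
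$$
\mathbb E\,\langle\nabla f(x),v\rangle^2\ge u\|\nabla f(x)\|^2.
$$

Our upper bound allows $v$ to depend on $i$ and on the history. Our lower bounds use neither dependence.

**Definition 3.3 (Complexity).** $\mathsf T_u$ is the least $T$ for which some randomized algorithm, making at most $T$ queries, outputs $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. The guarantee must hold for every $d$, $n$, objective and $u$-aligned oracle.

Clearly $\mathsf T_u$ is nonincreasing in $u$. Throughout, $\mathsf D,\mathsf S\ge3$ and $\Lambda:=\log(\mathsf D\mathsf S)$. A tilde hides powers of $\Lambda$ and constants depending on $u$.

## 4 A Complexity Analysis of Accelerating Directions

Sections 4.1 and 4.2 treat the two sides of the threshold. Section 4.3 combines them.

### 4.1 In the Case of $u>1/2$

Let $0<\delta\le u-1/2$, and set
$$
\epsilon_0=\frac\epsilon6,\qquad \alpha=\frac{\delta\epsilon_0}{2L},\qquad H=\Big\lceil\log_2\frac{4\Delta}{\alpha\epsilon_0}\Big\rceil,\qquad p=\frac1{2\mathsf S(2^H+3H+2)}.
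$$
The algorithm builds points $x_t$ and unit vectors $\bar v_t$ using three subroutines.

- **Line**$(x)$ draws $K=\lceil2\delta^{-2}\log(1/p)\rceil$ directions at $x$ and returns a unit top eigenvector of $\frac1K\sum_jv_jv_j^\top$.
- **Mean**$(I)$ averages $\lceil32H^2\sigma^2\epsilon_0^{-2}\log(2/p)\rceil$ fresh samples of $\langle\nabla f_i(x_t),\bar v_t\rangle$, with $t$ uniform in $I$.
- **Test**$(t)$ computes Mean$(\{t\})$. If its absolute value is at most $2\epsilon_0$, the whole algorithm stops and outputs $x_t$. Otherwise Test reports its sign.

> **Algorithm 1: Orient and Search**
>
> 1. Set $\bar v_0=\text{Line}(x_0)$. If Test$(0)$ is negative, negate $\bar v_0$.
> 2. For $t=1,\dots,2^H-1$, set $x_t=x_{t-1}-\alpha\bar v_{t-1}$ and $\bar v_t=\pm\text{Line}(x_t)$. Choose the sign so that $\langle\bar v_t,\bar v_{t-1}\rangle\ge0$.
> 3. Start with $I=\{0,\dots,2^H-1\}$. Repeatedly split $I$ in half and keep the half with smaller Mean, until $I=\{b\}$. Run Test$(b)$.
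> 4. Set $a=0$. While $b-a>1$, run Test$(t)$ at $t=\lfloor(a+b)/2\rfloor$. Set $a=t$ if it is positive and $b=t$ if it is negative.
> 5. If no test has stopped the algorithm, output $x_0$.

**Lemma 4.1 (Informal version of Theorem B.3).** *For $u>1/2$, Algorithm 1 finds an $\epsilon$-stationary point with $\widetilde O(\mathsf D+\mathsf S)$ queries.*

The proof is in Appendix B.

### 4.2 In the Case of $u\le1/2$

We start with functions $V_s(x)$ indexed by the leaves $s$ of a binary tree. Making $\nabla V_s$ small requires finding $s$. We then construct scalar functions $Z_s(x)$ with
$$
\|\nabla V_s(x)-\nabla V_{s'}(x)\|^2\le\widetilde O(1)\,|Z_s(x)-Z_{s'}(x)|.
$$
For a large parameter $m$, define
$$
f_s(x,z)=V_s(x)+m\sqrt{1+(mz-Z_s(x))^2}. \tag{2}
$$
Fix $(x,z)$. If $Z_s(x)$ is far from $mz$, the gradient points almost along the $z$-axis. All leaves with $Z_s(x)$ close to $mz$ have almost the same $\nabla V_s(x)$. Two directions therefore account for all the gradients.

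**Lemma 4.2 (Informal version of Lemmas C.4 and C.5).** *At each point there is a plane, independent of $s$, with the following property. Unless the point identifies $s$, the gradient of $f_s$ is large, and the plane captures a fraction $1-\widetilde O(m^{-2})$ of its squared norm.*

Appendix C proves this. Appendix D shows that finding $s$ takes many queries.

### 4.3 Main Results

**Theorem 4.3 (Informal version of Theorem D.5).** *For sufficiently small $\epsilon$,*
$$
\mathsf T_u=\widetilde\Theta(\mathsf D\mathsf S)\ \ (u<\tfrac12),\qquad
\mathsf T_{1/2}=\widetilde\Omega(\mathsf D\mathsf S^{1/8}),\qquad
\mathsf T_u=\widetilde\Theta(\mathsf D+\mathsf S)\ \ (u>\tfrac12).
$$

For $u<1/2$, the proof bounds the gradients at all queried points simultaneously. It therefore also applies to the best-iterate criterion of [DSY24].

## 5 Applications of Our Analysis

In this section $\Delta,L,\sigma$ are fixed. The proofs are in Appendix E.

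### 5.1 Safe Accelerating

Reject Accelerating aims to use good directions without being harmed by bad ones. However, testing a direction against the sample used in the update introduces bias. Take $d=1$, $v_t=1$, and samples $G=\pm\sigma$ with mean $f'(x)$. The update direction of [DSY24] is then $G+2\max\{G,0\}$. Its mean is $2f'(x)+\sigma$, which does not vanish at stationary points. Algorithm 1 gives a way to achieve the intended guarantee.

**Corollary 5.1.** *There is an algorithm that makes $T$ queries, does not know $u$, and satisfies both of the following as $T\to\infty$.*

- *For arbitrary directions, $\mathbb E\|\nabla f(\hat x)\|^2\le(1+o(1))\sqrt{2\Delta L\sigma^2/T}$.*
- *For each fixed $u>1/2$ and every $u$-aligned oracle, $\mathbb E\|\nabla f(\hat x)\|^2=O(T^{-1}\log^6T)$.*

### 5.2 Stochastic Gradients as Their Own Directions

The threshold also appears when there is no side information.

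**Corollary 5.2.** *Suppose that a query returns only an unbiased estimate $G$ of $\nabla f(x)$, not necessarily from a finite sum. Suppose $\|G\|\le\sigma$, and $\mathbb E\cos^2(G,\nabla f(x))\ge u$ whenever $\nabla f(x)\ne0$, where the cosine is zero if $G=0$. Then the optimal complexity is $\widetilde\Theta(\epsilon^{-4})$ for $0<u<1/2$ and $\widetilde\Theta(\epsilon^{-2})$ for $1/2<u<1$.*

### 5.3 Subspace Accelerating

A line capturing $51\%$ of the squared gradient norm gives the noiseless exponent. A plane capturing $99.9\%$ does not improve the exponent at all.

**Corollary 5.3.** *Fix $\eta\in(0,1)$. Suppose each query returns a stochastic gradient and an orthogonal projection $P$ of rank two with $\|P\nabla f(x)\|^2\ge(1-\eta)\|\nabla f(x)\|^2$. The optimal complexity is still $\widetilde\Theta(\epsilon^{-4})$.*

## 6 Discussion

### 6.1 Limitations

**Alignment Is an Assumption.** We determine what aligned directions are worth. We do not claim that momentum or another particular optimizer produces $u>1/2$. The Gaussian vectors of [DSY24] have $u=1/d$.

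**The Hard Instances.** They have dimension $O(\mathsf D^2)$ and very many components. As in Definition 3.1, only the average is $L$-smooth. We have not optimized the logarithms or the dependence on $|u-1/2|$.

### 6.2 Future Works

**The Critical Exponent.** At exactly $u=1/2$, we show only that the exponent of $1/\epsilon$ lies between $9/4$ and $4$.

**Almost Sure Alignment.** Our hard directions satisfy (1) in expectation. If every draw must be aligned, our upper bound still holds, but the threshold could be smaller.

## 7 Conclusion

The alignment parameter of [DSY24] has a phase transition at one half. Below it, no algorithm improves on SGD by more than logarithmic factors. Above it, orientation can be carried along a trajectory, and the costs of descent and estimation add.

# Appendix

**Roadmap.** Appendix A collects notation and standard facts. Appendix B analyzes Algorithm 1. Appendix C constructs the hard functions. Appendix D constructs their oracles and proves the main theorem. Appendix E proves the corollaries.

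## A Preliminary

### A.1 Notations

Norms are Euclidean for vectors and spectral for matrices. We write $r_+=\max\{r,0\}$ and $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. All constructed functions have locally Lipschitz gradients. Their Hessian bounds hold almost everywhere, which suffices to bound the Lipschitz constant of the gradient.

### A.2 Facts

**Fact A.1.** If $f$ is $L$-smooth, then $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.

**Fact A.2 (cf. [GL13]).** $\mathsf T_u\le\lceil2\mathsf D\mathsf S\rceil$. Indeed, summing Fact A.1 shows that a uniformly chosen iterate of SGD with step $\alpha$ has expected squared gradient at most $\Delta/(\alpha T)+\alpha L\sigma^2/2$. The best step gives $\sqrt{2\Delta L\sigma^2/T}$.

**Fact A.3 (Azuma–Hoeffding).** If adapted variables $Y_1,\dots,Y_K\in[0,1]$ have conditional means at least $u$, then $\Pr[\frac1K\sum_jY_j<u-\gamma]\le e^{-2K\gamma^2}$.

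**Fact A.4.** For probability measures, $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$ and $\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)$. In particular, a random sign with mean $\beta$ has divergence at most $\beta^2$ from a fair sign.

## B Analysis of Orient and Search

### B.1 Estimating and Orienting a Line

**Lemma B.1.** *Conditionally on the past, with probability at least $1-p$, the vector $\bar v=\mathrm{Line}(x)$ satisfies*
$$
\langle\bar v,\nabla f(x)\rangle^2\ge\frac{1+\delta}2\|\nabla f(x)\|^2. \tag{3}
$$

*Proof.* Assume $\nabla f(x)\neq0$ and let $e$ be its unit direction. Let $A=\frac1K\sum_jv_jv_j^\top$, with top eigenvalue $\lambda$, and put $q=\langle\bar v,e\rangle^2$. With probability at least $1-p$,
$$
\frac{1+\delta}2\le e^\top Ae\le\lambda q+(1-\lambda)(1-q)=\frac12+\frac12(2\lambda-1)(2q-1),
$$
where the first step is Fact A.3, the second holds because $A\succeq0$ has trace one, and the third is an identity. The first step also gives $0<2\lambda-1\le1$. Hence $2q-1\ge\delta$. ∎

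**Lemma B.2.** *Let $\bar v,\bar v'$ be unit vectors satisfying (3) for gradients $g,g'$, respectively. If $\langle\bar v,\bar v'\rangle\ge0$ and $\|g-g'\|<\delta\|g\|$, then we cannot have $\langle\bar v,g\rangle>0>\langle\bar v',g'\rangle$.*

*Proof.* Suppose these signs occur, and let $\vartheta=\frac12\arccos\delta$. Then
$$
\angle(\bar v,-\bar v')\le\angle(\bar v,g)+\angle(g,g')+\angle(g',-\bar v')<2\vartheta+\arcsin\delta=\frac\pi2,
$$
where the first step is the triangle inequality for angles, and the second uses (3) and $\|g-g'\|<\delta\|g\|$. This contradicts $\langle\bar v,\bar v'\rangle\ge0$. ∎

### B.2 Main Result

**Theorem B.3 (Formal version of Lemma 4.1).** *Algorithm 1 always makes at most*
$$
C\Big(\frac{\mathsf D}{\delta^3}\log\frac{\mathsf D\mathsf S}\delta+\mathsf S\log^4\frac{\mathsf D\mathsf S}\delta\Big)
$$
*queries. If the oracle is $(1/2+\delta)$-aligned, then $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.*

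*Proof.* There are at most $2^H\le C\mathsf D/\delta$ calls to Line and $3H+2$ calls to Mean. This gives the query bound.

Put $d_t=\langle\nabla f(x_t),\bar v_t\rangle$. By Hoeffding's inequality, Mean$(I)$ is within $\epsilon_0/(4H)$ of the average of $d_t$ over $I$, except with probability $p$. Thus, except with probability $1/(2\mathsf S)$, all these estimates are accurate and all lines satisfy (3). Work on this event.

If Test$(t)$ stops, then $|d_t|\le3\epsilon_0$, and (3) gives $\|\nabla f(x_t)\|^2\le18\epsilon_0^2=\epsilon^2/2$. If it does not stop, then $|d_t|>\epsilon_0$ and the reported sign is correct.

Suppose no test stops. Step 1 ensures $d_0>\epsilon_0$. Extend the trajectory by one step to $x_{2^H}$. Then
$$
2^{-H}\sum_{t<2^H}d_t\le\frac\Delta{2^H\alpha}+\frac{L\alpha}2\le\frac{\epsilon_0}2,
$$
where the first step sums Fact A.1, and the second uses the choices of $H$ and $\alpha$.

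Each halving in Step 3 increases the true average by at most $\epsilon_0/(2H)$. Hence $d_b\le\epsilon_0$. Since Test$(b)$ does not stop, $d_b<-\epsilon_0$. Step 4 then ends with $b=a+1$, $d_a>\epsilon_0$ and $d_b<-\epsilon_0$. But
$$
\|\nabla f(x_b)-\nabla f(x_a)\|\le L\alpha<\delta\epsilon_0<\delta\|\nabla f(x_a)\|,
$$
which contradicts Lemma B.2. So some test stops.

The exceptional event contributes at most $\sigma^2/(2\mathsf S)=\epsilon^2/2$ to the expectation. ∎

## C The Hard Functions

Fix an integer $N\ge3$ with $\log N\le\Lambda$, and a real $m\ge\Lambda$.

### C.1 Definitions

**Definition C.1 (Tree).** A *node* is a binary string $a$ of length $|a|\in[N]$. Deleting its last bit gives $a^-$. The *leaves* $s\in\{0,1\}^N$ are ordered lexicographically, and $a\preceq s$ means that $a$ is a prefix of $s$.

Let $\mathrm{cmp}_a(s)$ be $0$, $1$ or $2$ according as the prefix $s_{\le|a|}$ is smaller than, equal to, or larger than $a$. This is nondecreasing in $s$.

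Choose centers $c_a\in\mathbb R^N$ with $\|c_a\|\le2$, so that distinct nodes of equal depth have centers at distance at least $1$. This is possible because a maximal $1$-separated subset of the ball of radius $2$ has at least $2^N$ points, by comparing volumes.

We use the scalar functions
$$
\phi(r)=\sin^2(\pi r/2)\,\mathbf 1_{[0,2]}(r),\quad
\chi(r)=\int_{-\infty}^r\phi,\quad
\Psi(r)=(r-\tfrac12)_+^2,\quad
\mathcal H(r)=\sqrt{1+r^2}.
$$
Here $\sum_{k\in\mathbb Z}\phi(r-k)=1$, with at most two consecutive nonzero terms. The function $\chi$ increases from $0$ to $1$ on $[0,2]$.

**Definition C.2 (Functions).** A point is $X=(x,z)$, where $z\in\mathbb R$ and $x=(\tau,y_1,\dots,y_N)\in\mathbb R\times(\mathbb R^N)^N$. Put
$$
\omega_k=\big(1+(\tau-k)_+^3\big)^{1/6},\qquad\lambda_k=\omega_k^{-2},\qquad\theta_k=y_k/\omega_k.
$$
Let $p_\emptyset=1$. For a node $a$ of depth $k$, put
$$
\begin{aligned}
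p_a&=\exp(-8\|\theta_k-c_a\|^2),& q_a&=p_{a^-}+p_a,\\
\psi_a&=\chi(\tau-k)\,\Psi(q_a),& w_a&=\lambda_k\,\chi(2\tau-2k+2)\,\chi(12q_a-4).
\end{aligned}
$$
Call $a$ *active* if $w_a>0$, that is, if $\tau>k-1$ and $q_a>1/3$. Activity does not depend on any leaf.

Define $A(\tau)$ by $A(0)=0$ and $A'(\tau)=1-\frac94\sum_{k\le0}\phi(\tau-k)$. Put
$$
r_k=\sqrt{1+\|y_k\|^2}-3\omega_k,\qquad U=\Big(1+\sum_{k=1}^N(r_k)_+^2\Big)^{1/2}.
$$
Finally, for each leaf $s$, define
$$
W_s=\sum_{a\preceq s}\psi_a,\qquad V_s=A+U-W_s,\qquad Z_s=\sum_a\mathrm{cmp}_a(s)\,w_a,
$$
and let $f_s=V_s+m\mathcal H(mz-Z_s)$, as in (2).

The variable $\tau$ records a depth, and $\theta_k$ records a guess for the node at depth $k$. Correct guesses lower $V_s$. Stretching by $\omega_k$ makes old guesses contribute little to the gradient.

### C.2 Regularity

**Lemma C.3.** *The following hold at every point.*

- ***Part 1.** At most three nodes of each depth are active, and $\sum_{a\text{ active}}\lambda_{|a|}\le C\Lambda$. For inactive $a$, the functions $\psi_a,w_a$ and their gradients vanish.*
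- ***Part 2.** For $|a|=k$, each of $w_a$, $\|\nabla w_a\|$, $\|\nabla^2w_a\|$ and $\|\nabla^2\psi_a\|$ is at most $C\lambda_k$.*
- ***Part 3.** If $|b_a|\le1$ for all $a$, then $\|\sum_ab_a\nabla\psi_a\|^2\le C\Lambda\sum_a|b_a|w_a$.*
- ***Part 4.** We have $\|\nabla(A+U)\|\le C\sqrt\Lambda$. Moreover, $f_s$ is $Cm^3$-smooth and $f_s(0)-\inf f_s\le CN$.*

*Proof.* **Proof of Part 1.** If $p_a>1/6>e^{-2}$, then $\|\theta_{|a|}-c_a\|<1/2$. This holds for at most one node of each depth. An active node has $p_a>1/6$ or $p_{a^-}>1/6$, which leaves three possibilities per depth.

Since $\lambda_k$ is within constant factors of $1/(1+(\tau-k)_+)$, the harmonic sum gives
$$
\sum_{k\in[N]:\,\tau>k-1}\lambda_k\le C\Lambda. \tag{4}
$$
For inactive $a$, the nonnegative differentiable functions $\psi_a,w_a$ equal zero, so their gradients vanish too.

**Proof of Part 2.** With $r=(\tau-k)_+$, we have $\omega_k'/\omega_k=r^2/(2+2r^3)$. It follows that
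$$
|\omega_k'|\le C\lambda_k^{1/2}\mathbf 1_{\tau>k},\qquad|\omega_k''|\le C\lambda_k^{3/2}\mathbf 1_{\tau>k}. \tag{5}
$$
Derivatives of $\exp(-8\|\theta-c_a\|^2)$ of order at most two stay bounded after multiplication by $1+\|\theta\|^2$. The chain rule therefore gives
$$
\|\nabla_yp_a\|\le C\lambda_k^{1/2},\qquad|\partial_\tau p_a|\le C\lambda_k,\qquad\|\nabla^2p_a\|\le C\lambda_k.
$$
The same bounds hold for $q_a$, since $\lambda_{k-1}\le\lambda_k$ for $k\ge2$. They also hold for $\psi_a$, because derivatives of $\chi(\tau-k)$ are supported where $\lambda_k\ge c$. The bounds on $w_a$ follow from the product rule and $|\lambda_k'|+|\lambda_k''|\le C\lambda_k$.

**Proof of Part 3.** Wherever $\psi_a>0$, we have $w_a=\lambda_{|a|}$. Thus $\|\nabla_y\psi_a\|^2+|\partial_\tau\psi_a|\le Cw_a$ everywhere. Put $D=\sum_a|b_a|w_a$. Then
$$
\Big\|\sum_ab_a\nabla\psi_a\Big\|^2\le6\sum_ab_a^2\|\nabla_y\psi_a\|^2+\Big(\sum_a|b_a\partial_\tau\psi_a|\Big)^2\le C(D+D^2)\le C\Lambda D,
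$$
where the first step holds because each block $y_k$ occurs in at most six active terms, the second uses the preceding bound, and the third uses Part 1.

**Proof of Part 4.** The function $\Phi(r)=\sqrt{1+\|r_+\|^2}$ has a $1$-Lipschitz gradient of norm at most $1$. By (4) and (5), the map $x\mapsto(r_k)_k$ has Jacobian norm at most $C\sqrt\Lambda$. The matrix $\sum_k\partial_k\Phi\,\nabla^2r_k$ is block diagonal. Its $y$-blocks have norm at most $1$, and its $\tau$-entry is bounded by $3\sum_k|\omega_k''|\le C$.

Hence $\|\nabla U\|\le C\sqrt\Lambda$ and $\|\nabla^2U\|\le C\Lambda$. Both $A'$ and $A''$ are bounded. Parts 1 and 2 now give
$$
\|\nabla^2V_s\|,\quad|Z_s|,\quad\|\nabla Z_s\|,\quad\|\nabla^2Z_s\|\ \le\ C\Lambda. \tag{6}
$$
Since $|\mathcal H'|,|\mathcal H''|\le1$, we obtain $\|\nabla^2f_s\|\le C\Lambda+m(m+C\Lambda)^2+Cm\Lambda\le Cm^3$.

No node is active at the origin, so $f_s(0)=1+m$. Everywhere, $A\ge-C$, $U\ge1$, $W_s\le9N/4$ and $\mathcal H\ge1$. This bounds the gap. ∎

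### C.3 The Gradient Is Large Away from the Leaf

**Lemma C.4.** *If the leaf $s$ is inactive at $x$, then $\|\nabla V_s(x)\|\ge c/\sqrt\Lambda$.*

*Proof.* Suppose $\|\nabla V_s\|\le\gamma:=c_0/\sqrt\Lambda$, for a sufficiently small absolute constant $c_0$. Write $p_k,q_k$ for the values at the prefix $s_{\le k}$. Set $p_k=1$ and $q_k=2$ for $k\le0$, and set $q_k=0$ for $k>N$.

**Step 1: all $\theta_k$ are bounded.** The vector $\nabla_{y_k}U$ is a nonnegative multiple of $y_k$, and it vanishes unless $r_k>0$. If $r_k>0$, then $\|y_k\|^2>8\omega_k^2$, so $\|\theta_k\|>2$. In that case
$$
\langle\nabla_{y_k}p_a,y_k\rangle=-16p_a\langle\theta_k-c_a,\theta_k\rangle\le0\qquad(|a|=k).
$$
Since $W_s$ is nondecreasing in each $p_k$, we have $\langle\nabla_yU,-\nabla_yW_s\rangle\ge0$. Consequently both $\|\nabla_yU\|$ and $\|\nabla_yW_s\|$ are at most $\gamma$.

Also $\|\nabla_yU\|^2\ge\frac89\|r_+\|^2/U^2$. Hence $\|r_+\|/U\le2\gamma\le1/2$. This gives $\|r_+\|\le1$, and so $\|\theta_k\|\le4$ for every $k$.

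**Step 2: the depth derivative.** The chain rule gives
$$
\partial_\tau V_s=1-\sum_{k\in\mathbb Z}\phi(\tau-k)\Psi(q_k)+\sum_{k=1}^N\omega_k'\Big(\langle\theta_k,\nabla_{y_k}W_s\rangle-\frac{3(r_k)_+}U\Big).
$$
By Step 1, (4), (5) and Cauchy–Schwarz, the last sum has absolute value at most $C\gamma\sqrt\Lambda$. For small $c_0$ we obtain
$$
\frac34\le\sum_{k\in\mathbb Z}\phi(\tau-k)\Psi(q_k)\le\frac54. \tag{7}
$$

**Step 3: a dichotomy.** Call $k$ *heavy* if $\phi(\tau-k)\ge0.1$. Call it *full* if $k<N$ and $p_{k-1},p_k\ge0.95$. We claim that a heavy index is either full or has $q_k\le0.9$.

This is immediate for $k\le0$ and for $k>N$. If $N$ is heavy, then $\tau>N$, and inactivity of $s$ gives $q_N\le1/3$.

Now let $1\le k<N$ be heavy with $q_k>0.9$. Suppose $p_j<0.95$ for some $j\in\{k-1,k\}$, so that $j\ge1$. The vector $\nabla_{y_j}W_s$ equals $\nabla_{y_j}p_j$ times a sum of nonnegative coefficients. One of them is $\chi(\tau-k)\Psi'(q_k)\ge c$.

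The distance $\varrho$ from $\theta_j$ to the center of $s_{\le j}$ lies in $[c,6]$. Also $\omega_j\le C$, because $\tau-j\le3$. Therefore
$$
\|\nabla_{y_j}W_s\|\ge c\cdot16\varrho e^{-8\varrho^2}/\omega_j\ge c.
$$
For small $c_0$ this contradicts Step 1, which proves the claim.

**Step 4: a contradiction.** Two consecutive indices carry all the weight in (7), and at least one is heavy. If no heavy index is full, the sum is at most $\Psi(0.9)+0.1\,\Psi(2)=0.385$.

Otherwise some heavy index $k$ is full. The other index $k'=k\pm1$ then has $k'\le N$ and $q_{k'}\ge0.95$. By Step 3, it is full or not heavy. So the sum is at least $0.9\,\Psi(1.9)=1.764$. Both cases contradict (7). ∎

### C.4 One Plane for All Leaves

**Lemma C.5.** *There are an absolute constant $C_1\ge1$ and a measurable field of two-dimensional subspaces $\Pi(X)$, independent of $s$, such that whenever $s$ is inactive,*
$$
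\|\nabla f_s(X)\|\ge\frac c{\sqrt\Lambda},\qquad
\operatorname{dist}(\nabla f_s(X),\Pi(X))^2\le\eta\|\nabla f_s(X)\|^2,\qquad
\eta:=\frac{C_1\Lambda^3}{m^2}.
$$

*Proof.* For leaves $s\le s'$ and any node $a$,
$$
\mathrm{cmp}_a(s')-\mathrm{cmp}_a(s)\ge|\mathbf 1_{a\preceq s}-\mathbf 1_{a\preceq s'}|.
$$
Multiply by $w_a$, sum over $a$, and apply Part 3 of Lemma C.3. For any two leaves this gives
$$
\|\nabla V_s-\nabla V_{s'}\|^2\le C\Lambda|Z_s-Z_{s'}|. \tag{8}
$$

Let $s^*$ be the first leaf minimizing $|mz-Z_{s^*}(x)|$. It depends only on $X$. Let $\Pi(X)$ be spanned by $(0,1)$ and $(\nabla V_{s^*}(x),0)$. If the second vector vanishes, replace it by the $\tau$-axis.

Put $r=mz-Z_s$, $\mu=m^2\mathcal H'(r)$ and $g=\|\nabla f_s\|$. Then
$$
\nabla f_s=\Big(\nabla V_s-\frac\mu m\nabla Z_s,\ \mu\Big).
$$
Thus $|\mu|\le g$, and (6) gives $\|\nabla V_s\|\le Cg$. Lemma C.4 yields $g\ge c/\sqrt\Lambda$. Next,
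$$
|Z_s-Z_{s^*}|\le\min\{2|r|,C\Lambda\}\le C\Lambda|\mathcal H'(r)|\le\frac{C\Lambda g}{m^2},
$$
where the first step uses the choice of $s^*$ and (6), the second uses $|\mathcal H'(r)|\ge\min\{|r|,1\}/\sqrt2$, and the third uses $|\mu|\le g$. Finally,
$$
\operatorname{dist}(\nabla f_s,\Pi)^2\le2\|\nabla V_s-\nabla V_{s^*}\|^2+\frac{2\mu^2}{m^2}\|\nabla Z_s\|^2\le\frac{C\Lambda^2(g+g^2)}{m^2}\le\frac{C_1\Lambda^3g^2}{m^2},
$$
where the first step compares with $(\nabla V_{s^*},\mu)\in\Pi$, the second uses (6), (8) and the previous display, and the third uses $g\ge c/\sqrt\Lambda$. ∎

## D Lower Bounds

### D.1 The Stochastic Gradients

Fix $\beta\in(0,1]$ with $1/\beta$ an integer. We express $f_s$ as the mean of a random function that depends on $s$ only through slightly biased signs.

For each node $a$, the functions $\mathbf 1[\mathrm{cmp}_a(s)\ge1]$ and $\mathbf 1[\mathrm{cmp}_a(s)\ge2]$ are nondecreasing in $s$. We can therefore list all of them, with multiplicity, as $b_1\ge b_2\ge\cdots$, where the inequalities hold at every leaf. Let $a_i$ be the node belonging to $b_i$, and put
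$$
Z^{(i)}=\sum_{j\le i}w_{a_j},\qquad\Gamma_i=m\mathcal H(mz-Z^{(i)})-m\mathcal H(mz-Z^{(i-1)}).
$$
For each $s$, the indices with $b_i(s)=1$ form an initial segment. Telescoping gives
$$
m\mathcal H(mz-Z_s)=m\mathcal H(mz)+\sum_ib_i(s)\Gamma_i. \tag{9}
$$

Draw the following variables independently:

- signs $\xi_a\in\{\pm1\}$ with means $\beta\,\mathbf 1_{a\preceq s}$;
- signs $\zeta_i\in\{\pm1\}$ with means $\beta\,b_i(s)$;
- an offset $R\in\{0,\dots,N-1\}$ with probabilities $\rho_R$ proportional to $1/(1+R)$.

Let $\phi_{R,k}(\tau)=\sum_{l\equiv R\ (\mathrm{mod}\ N)}\phi(\tau-k+2-l)$, and define
$$
F=A+U+m\mathcal H(mz)-\frac1\beta\sum_a\xi_a\psi_a+\frac1{\beta\rho_R}\sum_i\zeta_i\,\phi_{R,|a_i|}\,\Gamma_i.
$$
At a given point, call $\xi_a$ *visible* if $a$ is active. Call $\zeta_i$ *visible* if $a_i$ is active and $\phi_{R,|a_i|}>0$.

**Lemma D.1.** *We have $\mathbb EF=f_s$ and $\|\nabla F\|\le C\Lambda m^2/\beta$ everywhere. The gradient $\nabla F(X)$ is determined by $X$, $R$ and the visible signs. At most twelve of the $\zeta_i$ are visible.*

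*Proof.* The expectation follows from (9) and $\sum_R\phi_{R,k}=1$.

By Lemma C.3, $\|\nabla Z^{(i)}\|\le C\Lambda$. For $k=|a_i|$, this gives
$$
|\Gamma_i|+\|\nabla\Gamma_i\|\le mw_{a_i}+m(m+C\Lambda)w_{a_i}+m\|\nabla w_{a_i}\|\le Cm^2\lambda_k.
$$
The left side vanishes when $a_i$ is inactive. Also $\phi_{R,k}'$ is bounded and vanishes wherever $\phi_{R,k}$ does. Hence only visible signs affect $\nabla F$.

If $\zeta_i$ is visible, some integer $l\equiv R\pmod N$ satisfies $\tau<k+l<\tau+2$. This allows at most two depths $k\in[N]$. Each has at most three active nodes, and each node has two signs $\zeta_i$. This gives the bound of twelve.

Activity also gives $l>\tau-k>-1$. Thus $l\ge R$ and $\tau-k>R-2$. It follows that $\lambda_k\le C/(1+R)$, and so $\lambda_k/\rho_R\le C\Lambda$. The last term of $F$ therefore has gradient norm at most $C\Lambda m^2/\beta$. Parts 3 and 4 of Lemma C.3, together with $|\mathcal H'|\le1$, bound the other terms. ∎

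The random function $F$ takes finitely many values, all with rational probabilities. Repeating these values writes $f_s$ as a uniform finite sum, as Definition 3.1 requires.

### D.2 The Directions

Assume $\eta<1$ and fix $\kappa\in[0,1]$. The direction $v$ is drawn independently of $F$.

If $s$ is active, return the normalized gradient of $f_s$, or a fixed unit vector if that gradient is zero.

Otherwise, measure angles in $\Pi(X)$ using the orthogonal spanning vectors from Lemma C.5. Let $\vartheta$ be the angle of the projection of $\nabla f_s(X)$. For $j=0,1,2,3$, return the unit vector at angle $j\pi/4$ with probability
$$
\tfrac14\big(1+\kappa\cos(2\vartheta-j\pi/2)\big).
$$
These four cosines sum to $0$, and their squares sum to $2$. The expected squared cosine with the projected gradient is therefore $1/2+\kappa/4$. By Lemma C.5, the oracle is $u$-aligned for
$$
u=(1-\eta)\Big(\frac12+\frac\kappa4\Big). \tag{10}
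$$
By Fact A.4, this law has divergence at most $\kappa^2$ from the uniform law on the four vectors.

We also use *exact directions*, for which the normalized gradient is returned everywhere, with the same convention at zero. They are $1$-aligned.

### D.3 Finding the Leaf Takes Many Queries

Put
$$
J=\lceil\log_2(48N/\beta^2)\rceil,\qquad I=\Big\lfloor\frac{N-1}J\Big\rfloor,\qquad\iota=(J+12)\beta^2+\kappa^2.
$$
Let $M=1+\lfloor1/(32\iota)\rfloor$ for the four-vector directions, and $M=1$ for exact directions. In both cases $M\le2/\beta^2$.

**Lemma D.2.** *Let $s$ be uniform, and let an algorithm make $T<MI/2$ queries. With probability at least $1/2$, the leaf $s$ is inactive at every query and at the output.*

*Proof.* Let each reply reveal $R$, all visible signs, and $v$. By Lemma D.1, this can only help the algorithm. Let $X_1,X_2,\dots$ be its queries, followed by infinitely many queries at its output.

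Define $\mathrm{prog}(X)$ as the greatest length of a common prefix of $s$ and an active node at $X$, or $0$ if no node is active. We use two properties of the oracle.

**(a)** Whether $\mathrm{prog}(X)<j$ is determined by $X$ and $s_{\le j}$. When this holds, they also determine the law of the reply. Indeed, they determine $\mathrm{cmp}_a(s)$ for every active $a$. These values determine the means of the visible signs, the gradient $\nabla f_s(X)$, and whether $s$ is active.

**(b)** For the four-vector directions, define a reference reply as follows. The variables $R$ and $\xi_a$ with $|a|\le j$ have their true laws, all other signs are fair, and $v$ is uniform on the four vectors. This law depends only on $X$ and $s_{\le j}$. If $\mathrm{prog}(X)<j+J\le N$, the true reply has divergence at most $\iota$ from it. Indeed, given $R$, the two laws differ in at most $J$ visible signs $\xi_a$, twelve signs $\zeta_i$, and $v$, and Fact A.4 applies to each.

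Let $T_i$ be the first $t\ge1$ with $\mathrm{prog}(X_t)\ge iJ$, so that $T_0=1$. For $0\le i<I$, call phase $i$ *short* if $T_i<\infty$ and $T_{i+1}<T_i+M$.

Condition on $T_i<\infty$, the algorithm's random seed, the prefix $s_{\le iJ}$, and the replies before query $T_i$. By (a), the remaining bits of $s$ are still uniform. The phase is short exactly when one of the next $M$ points, starting with $X_{T_i}$, has progress at least $(i+1)J$. These points depend on $M-1$ further replies.

Under the reference replies with $j=iJ$, the points are independent of the remaining bits. They have at most $3NM$ active nodes in total. So the phase is short with probability at most $3NM2^{-J}\le1/8$.

Compare this with the process that uses true replies until progress first reaches $(i+1)J$, and reference replies from that query on. Its probability of a short phase is the true one. By (b) and the chain rule, its divergence from the reference process is at most $(M-1)\iota\le1/32$. Fact A.4 gives
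$$
\Pr[\text{phase }i\text{ is short}]\le\frac18+\sqrt{\frac1{64}}=\frac14.
$$
When $M=1$, no further reply is involved, so this also covers exact directions.

By Markov's inequality, with probability at least $1/2$ at most $I/2$ phases are short. In that case $T_I\ge1+MI/2>T+1$. All queries and the output then have progress below $IJ<N$, so $s$ is inactive at each of them. ∎

**Lemma D.3.** *Let $m\ge\Lambda$. Suppose $\mathsf D\ge C\Lambda^2m^3$ and $\mathsf S\ge C\Lambda^3m^4$, for a sufficiently large $C$. Then*
$$
\mathsf T_1\ge\frac{c\,\mathsf D}{\Lambda^2m^3}.
$$
*If also $\eta<1$ and $u$ is given by (10), then*
$$
\mathsf T_u\ge\frac{c\,\mathsf D}{\Lambda^2m^3}\min\Big\{\frac{\mathsf S}{\Lambda^4m^4},\ \frac1{\kappa^2}\Big\},
$$
*where $1/0=\infty$.*

*Proof.* Start at the origin, and replace each component by $\nu\ell F(X/\ell)$, with $\nu=C\epsilon\sqrt\Lambda$ and $\ell=Cm^3\nu/L$. Use the direction drawn at $X/\ell$, which preserves alignment. By Lemmas C.3 and C.5, the constants can be chosen so that the objective is $L$-smooth and has gradient norm at least $2\epsilon$ wherever $s$ is inactive.

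The gap is at most $C\epsilon^2\Lambda m^3N/L$. By Lemma D.1, the component gradients have norm at most $C\epsilon\Lambda^{3/2}m^2/\beta$. Definition 3.1 therefore holds for
$$
N=\Big\lfloor\frac{c\,\mathsf D}{\Lambda m^3}\Big\rfloor,\qquad\frac1\beta=\Big\lfloor\frac{c\sqrt{\mathsf S}}{\Lambda^{3/2}m^2}\Big\rfloor.
$$
Since $N\le\mathsf D$ and $\beta^{-2}\le\mathsf S$, we have $\log N\le\Lambda$ and $J\le C\Lambda$. The hypotheses ensure $1/\beta\ge1$ and $N\ge2J+1$. Hence $I\ge cN/\Lambda$.

Suppose $T<MI/2$. By Lemma D.2, some fixed leaf gives $\mathbb E\|\nabla f(\hat x)\|^2\ge\frac12(2\epsilon)^2>\epsilon^2$. Substituting $M=1$ gives the first bound. Substituting $M\ge1/(32\iota)$ gives the second. ∎

### D.4 The Cost of One Sign

**Lemma D.4.** *If $\mathsf S\ge64$, then $\mathsf T_1\ge c\,\mathsf S$.*

*Proof.* Work in dimension one, with $x_0=0$ and $v=1$. Let $h(0)=0$, and let $h'(x)$ be $Lx$ clipped to $[-2\epsilon,2\epsilon]$. The functions $f_\pm(x)=h(x)\pm2\epsilon x$ are $L$-smooth and have gap $2\epsilon^2/L\le\Delta$.

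Put $b=\lfloor\sigma/(4\epsilon)\rfloor\ge2$. Use the components $h(x)+2\epsilon b\xi x$, where $\xi$ is a sign with mean $\pm1/b$. Their derivatives are bounded by $\sigma$. The two reply laws have divergence $\frac1b\log\frac{b+1}{b-1}\le4/b^2$. For $T\le b^2/8$, Fact A.4 shows that the two output laws are within total variation $1/2$.

Since $f_+'-f_-'=4\epsilon$, we have $(f_+')^2+(f_-')^2\ge8\epsilon^2$ everywhere. The two expected squared gradients therefore sum to at least $4\epsilon^2$, and one of them exceeds $\epsilon^2$. ∎

### D.5 Main Results

**Theorem D.5 (Formal version of Theorem 4.3).** *For every $u\in(0,1]$ there is a constant $C_u$ such that the following holds whenever $\min\{\mathsf D,\mathsf S\}\ge C_u\Lambda^{12}$.*

- ***Part 1.** If $u>1/2$, then*
$$
c\,(\mathsf D\Lambda^{-5}+\mathsf S)\le\mathsf T_u\le C_u(\mathsf D\Lambda+\mathsf S\Lambda^4).
$$
- ***Part 2.** If $u<1/2$, then*
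$$
c\,(1-2u)^{7/2}\,\mathsf D\mathsf S\,\Lambda^{-17}\le\mathsf T_u\le\lceil2\mathsf D\mathsf S\rceil.
$$
- ***Part 3.** If $u=1/2$, then*
$$
\mathsf T_u\ge c\,\mathsf D\,\mathsf S^{1/8}\Lambda^{-8}.
$$

For fixed $\Delta,L,\sigma$, the hypothesis holds for all sufficiently small $\epsilon$.

*Proof.* **Proof of Part 1.** The upper bound is Theorem B.3 with $\delta=u-1/2$. For the lower bound, combine $\mathsf T_u\ge\mathsf T_1$, Lemma D.3 with $m=\Lambda$, and Lemma D.4.

**Proof of Part 2.** The upper bound is Fact A.2. Take $\kappa=0$ and $m^2=C_1\Lambda^3/(1-2u)$. Then $\eta=1-2u$, so (10) gives alignment $u$. The hypotheses of Lemma D.3 hold for large $C_u$. That lemma gives $\mathsf T_u\ge c\,\mathsf D\mathsf S/(\Lambda^6m^7)$, which implies the claim.

**Proof of Part 3.** Take $m=\mathsf S^{1/8}$. For large $C_{1/2}$ we have $m\ge\Lambda$, $\eta\le1/4$ and $\mathsf S\ge C\Lambda^3m^4$. If $\mathsf D<C\Lambda^2m^3$, then $\mathsf D\mathsf S^{1/8}\Lambda^{-8}\le C\mathsf S$, and Lemma D.4 proves the claim.

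Otherwise take $\kappa=4\eta$. The alignment in (10) is $(1-\eta)(1/2+\eta)\ge1/2$. Both terms of the minimum in Lemma D.3 are at least $cm^4/\Lambda^6$. Hence $\mathsf T_{1/2}\ge c\,\mathsf Dm/\Lambda^8$. ∎

## E Proofs for the Applications

**Proof of Corollary 5.1.** Put $M=\lceil T/\log T\rceil$. Run Algorithm 1 with $\delta=1/\log T$ and $\epsilon^2=T^{-1}\log^6T$. By Theorem B.3, it uses $O(T/\log^2T)$ queries, which is at most $M$ for large $T$. Separately, run SGD as in Fact A.2 for $T-3M$ steps.

Let $g_1,g_2$ be the true gradients at the two outputs. Estimate each from $M$ fresh samples, with errors $e_1,e_2$, and return the point whose estimate has smaller norm. Its gradient norm is at most $\min_j\|g_j\|+\|e_1\|+\|e_2\|$. Since $\mathbb E\|e_j\|^2\le\sigma^2/M$, Minkowski's inequality gives
$$
\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2}\le\min_j\big(\mathbb E\|g_j\|^2\big)^{1/2}+\frac{2\sigma}{\sqrt M}.
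$$
The last term is $o(T^{-1/4})$, so Fact A.2 gives the first claim. For fixed $u>1/2$, eventually $\delta\le u-1/2$, and Theorem B.3 gives the second. ∎

**Proof of Corollary 5.2.** The upper bounds use only that the stochastic gradients are unbiased and bounded. They apply with $v=G/\|G\|$, taking any unit vector when $G=0$.

For the lower bounds, choose $u'\in(u,1/2)$ if $u<1/2$, and $u'=1$ otherwise. Put $q=1-u/u'$. Take the hard $u'$-aligned instances with gradient bound $q\sigma$. With probability $q$, return $G=\nabla f_i(x)/q$. Otherwise return $G=\pm\sigma v$, with an independent fair sign.

This estimate is unbiased and bounded by $\sigma$. Its expected squared cosine is at least $(1-q)u'=u$. One original query simulates it, so Theorem D.5 applies. ∎

**Proof of Corollary 5.3.** Take $m^2=C_1\Lambda^3/\eta$. When $s$ is inactive, return the projection onto $\Pi(X)$. Otherwise return the projection onto a plane containing $\nabla f_s(X)$, chosen as a function of that gradient. Lemma C.5 gives the required accuracy.

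The projection is independent of $s$ while $s$ is inactive. The proofs of Lemmas D.2 and D.3 therefore apply with $\kappa=0$, and give $\widetilde\Omega(\mathsf D\mathsf S)$ queries. Fact A.2 gives the upper bound. ∎

## References

[ACD+23] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[AG90] E. L. Allgower and K. Georg. *Numerical Continuation Methods: An Introduction*. Springer, 1990.

[Ald83] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.

[BCKP20] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Online learning with imperfect hints. *ICML*, 2020.

[BM20] S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

[Bou86] J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel Journal of Mathematics*, 1986.

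[CBS23] S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

[CDHS20] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[DFHJ17] O. Dekel, A. Flajolet, N. Haghtalab, and P. Jaillet. Online learning with a hint. *NeurIPS*, 2017.

[DS20] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

[DSY24] Y. Deng, Z. Song, and C. Yang. Enhancing stochastic gradient descent: A unified framework and novel acceleration methods for faster convergence. arXiv:2402.01515.

[FSS+19] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

[GL13] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

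[MMT+19] N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, and J. Sohl-Dickstein. Guided evolutionary strategies: Augmenting random search with surrogate gradients. *ICML*, 2019.

[OPW27] W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[RQM26] A. Ryabchenko, J. Qian, and W. Mou. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277.
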